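# Regularity Limits of the Galerkin Method for Recovering Unknown Processes from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rough the coefficients of a one-dimensional advection-diffusion equation may be if the Legendre–Galerkin algorithm of Chen, Wu and Xiu is to recover them. The data are exact and satisfy a nonseparability condition and a pointwise rank condition. The test degree $m$ is at least the trial degree $n$, or at least $n$ plus a data-dependent constant when the velocity is also unknown. We first show that the algorithm is quasi-optimal for coefficients in $H^1$. Our main result is that it is inconsistent for every piecewise Lipschitz medium with one interface at which the diffusivity jumps. If $m-n\to\infty$, the recovered diffusivity converges to a function that vanishes at the interface, however small the jump. For the diffusion equation, we also construct diffusivities on which the algorithm fails, with any prescribed modulus of continuity weaker than Lipschitz. A change of test functions gives quasi-optimality in $L^2$ for all bounded measurable coefficients.

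## 1. Introduction

Weak formulations are widely used to identify governing equations from data, because they move derivatives from the measurements to test functions [5, 12, 15]. Their consistency for a fixed library of terms, including for nonsmooth solutions, is analyzed in [12]. The information contained in a single trajectory is studied in [9].

An older line of work concerns a single variable coefficient in an elliptic equation. It includes output least squares [7], variational methods [10] and equation error methods [1, 2], with regularized versions that admit discontinuous coefficients [8]. For time-dependent advection-diffusion equations, Chen, Wu and Xiu [5] proved that in one dimension a nowhere (weakly) separable solution determines $C^1$ velocity and diffusivity fields. They proposed a Galerkin algorithm and a collocation algorithm, and recommended the former. With Legendre polynomials they observed exponential convergence, but they gave no convergence theorem.

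The Galerkin algorithm never differentiates the true coefficients. One might therefore expect it to extend from $C^1$ coefficients to layered or Hölder continuous media. We show that it does not.

Our results are one-dimensional and use exact data and exact integration. The data satisfy the nonseparability condition of [5] at the sampled times, together with a pointwise rank condition. The test and trial degrees satisfy $m\ge n+s$. Here $s=0$ if only the diffusivity is unknown, and $s$ depends on the data if the velocity is unknown too.

- For coefficients in $H^1$, in particular Lipschitz ones, the algorithm is quasi-optimal (Theorem 4.1).
- For piecewise Lipschitz coefficients with one interface at which the diffusivity jumps, no subsequence of the estimates converges to the truth. The error is asymptotically a multiple of one fixed profile. If $m-n\to\infty$, however slowly, the limiting diffusivity is zero at the interface (Theorem 4.3).
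- For the diffusion equation, no modulus of continuity weaker than Lipschitz guarantees convergence (Theorem 4.4).
- These failures are due to the algorithm. The same data determine bounded measurable coefficients, and different test functions recover them quasi-optimally (Theorem 4.5).

The closest negative result we know is that of Luo and Zhou [11]. They show that minimizing the pointwise residual of a forward problem with discontinuous coefficients leads to a modified equation, because the sample points miss the interface. In our setting the weak residual does see the interface, and it vanishes at the true coefficients. The failure comes from truncating the polynomial expansions, and for the diffusion equation it occurs even when $m=n$.

Section 2 states the problem, and Section 3 treats uniqueness and stability. The main results are proved in Section 4 and illustrated in Section 5.

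## 2. Problem Setup

### 2.1. Equation and data

Let $D=(-1,1)$ and consider
$$
u_t+(\alpha(x)u)_x-(\kappa(x)u_x)_x=0,\qquad \alpha,\kappa\in L^\infty(D),\quad \operatorname{ess\,inf}\kappa>0. \tag{2.1}
$$
The solution is observed at times $t_1,\dots,t_M$, which carry weights $w_i>0$. Define the $\mathbb R^M$-valued functions
$$
\mathbf u=(\sqrt{w_i}\,u(t_i,\cdot))_i,\qquad \mathbf v=(\sqrt{w_i}\,u_t(t_i,\cdot))_i,\qquad J=\kappa\mathbf u'-\alpha\mathbf u .
$$
At the sampled times, (2.1) reads $J'=\mathbf v$ in the sense of distributions.

In the *diffusion problem*, $\alpha=0$ is known, and we set
$$
\gamma=\kappa,\qquad W=\mathbf u',\qquad B=J,\qquad \Lambda=1/\kappa .
$$
In the *joint problem*, both coefficients are unknown, and we set
$$
\gamma=\begin{pmatrix}\kappa\\ \alpha\end{pmatrix},\qquad W=(\mathbf u',-\mathbf u),\qquad B=(J,-\mathbf u),\qquad \Lambda=\begin{pmatrix}1/\kappa&0\\-\alpha/\kappa&1\end{pmatrix}.
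$$
In both cases $W=B\Lambda$ and $W\gamma=J$. The following assumptions hold throughout.

- **(A1)** $\mathbf u\in H^1(D)$ and $\mathbf v\in L^\infty(D)$. Hence $\mathbf u$ and $J$ are Lipschitz.
- **(A2)** $B(x)$ has full column rank for every $x\in[-1,1]$.
- **(A3)** On every open subinterval, the components of $\mathbf u'$ span a space of dimension at least two (diffusion problem), or the components of $\mathbf u$ span a space of dimension at least three (joint problem).

Assumption (A3) is the nonseparability hypothesis of [5], imposed on the sampled times. Assumption (A2) excludes points where the data degenerate, such as an insulated end. It makes the left inverse $B^+=(B^\top B)^{-1}B^\top$ Lipschitz.

### 2.2. The Galerkin algorithm

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. Let $\mathcal P_n$ be the scalar or vector polynomials of degree at most $n$, let $\Pi_n$ be the orthogonal projection onto $\mathcal P_n$, and let $\phi_l$ be the orthonormal Legendre polynomials. Constants $c,C>0$ may depend on the coefficients and the data, but not on $n$ or $m$.

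For $f\in L^2(D)$ continuous at $\pm1$, define $\mathcal D_mf\in\mathcal P_m$ by
$$
\int_D(\mathcal D_mf)\,\phi=[f\phi]_{-1}^1-\int_Df\phi',\qquad \phi\in\mathcal P_m. \tag{2.2}
$$
Then $\mathcal D_\mu=\Pi_\mu\mathcal D_m$ for $\mu\le m$, and $\mathcal D_mf=\Pi_mf'$ for $f\in H^1$.

The algorithm of [5] uses $u_x$ on the boundary, so whenever we discuss it we assume that $\alpha$ and $\kappa$ are continuous at $\pm1$. With trial space $\mathcal P_n$ and test functions $\phi_0,\dots,\phi_m$, it computes
$$
\gamma_n\in\operatorname*{argmin}_{p\in\mathcal P_n}\|\mathcal D_m(J-Wp)\|,\qquad \varepsilon_n:=\|\mathcal D_m(J-W\gamma_n)\|. \tag{2.3}
$$
Indeed, the $j$th Legendre coefficient of $\mathcal D_m(J-Wp)$ is the weak residual
$$\int_D\mathbf v\phi_j-[Wp\,\phi_j]_{-1}^1+\int_DWp\,\phi_j'.$$
In [5] the term containing $\mathbf u'$ is integrated by parts once more, which does not change its value. The matrix $\Xi$ of [5] is the Gram matrix of the map $p\mapsto\mathcal D_m(Wp)$.

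We will use the *splitting at level $m$*,
$$
Wp=G+E,\qquad G(x)=(Wp)(-1)+\int_{-1}^x\mathcal D_m(Wp).
$$
Here $E(-1)=0$ and $\mathcal D_mE=0$. Taking first $\phi=1$ and then a general $\phi$ in (2.2) gives
$$
G'=\mathcal D_m(Wp),\qquad E(\pm1)=0,\qquad E\perp\mathcal P_{m-1}. \tag{2.4}
$$

### 2.3. Facts about Legendre polynomials

For $n\ge1$, $f\in H^1$ and $p\in\mathcal P_n$ we have [4]
$$
\|f-\Pi_nf\|\le Cn^{-1}\|f'\|,\qquad \|p\|_\infty\le Cn\|p\|,\qquad \|p'\|\le Cn^2\|p\|. \tag{2.5}
$$
Laplace's formula states that, locally uniformly for $\theta\in(0,\pi)$,
$$
\sqrt{\sin\theta}\,\phi_l(\cos\theta)=\sqrt{2/\pi}\,\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O(1/l). \tag{2.6}
$$
The left side is bounded uniformly in $l$ and $\theta$ [14, Theorems 8.21.2 and 7.3.3].

Let $x_0=\cos\theta_0\in D$. The standard Legendre polynomials satisfy $(2l+1)P_l=(P_{l+1}-P_{l-1})'$, so (2.6) gives
$$
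\int_{x_0}^1\phi_l=l^{-1}\sqrt{2\sin\theta_0/\pi}\,\sin\big((l+\tfrac12)\theta_0-\tfrac\pi4\big)+O(l^{-2}).
$$
Summing the squares over $l>n$, we obtain
$$
\operatorname{dist}_{L^2}(\mathbf 1_{x>x_0},\mathcal P_n)^2\sim\frac{\sin\theta_0}{\pi n}. \tag{2.7}
$$

## 3. Uniqueness and Stability Analysis

### 3.1. Continuous problem

The first lemma is a version of the uniqueness theorems of [5] for measurable coefficients.

**Lemma 3.1.** *If $\eta\in L^2(D)$ and $W\eta$ is a constant vector, then $\eta=0$. In particular, the data determine $\gamma$.*

*Proof.* Let $W\eta=b$. If $b=0$, then $\eta=0$ by (A2). Suppose that $b\ne0$, so that $\eta\ne0$ almost everywhere. In the diffusion problem $\mathbf u'=b/\eta$, which contradicts (A3).

In the joint problem, every $U=\lambda\cdot\mathbf u$ with $\lambda\perp b$ satisfies $\eta_1U'=\eta_2U$. Any two such functions therefore have zero Wronskian. Either they all vanish identically, or on some interval one of them has no zero and the others are multiples of it. In either case the components of $\mathbf u$ span at most two dimensions on some interval, which contradicts (A3). ∎

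### 3.2. Discrete problem

The next lemma concerns finite sections of multiplication by $W$. Passing to a Toeplitz operator at the edge of a section is a standard technique [3], and the last step adapts the proof of Coburn's lemma [6].

**Lemma 3.2.** *There are an integer $s\ge0$ and $c>0$ such that, for all large $n$,*
$$
\|\Pi_{n+s-1}(Wq)\|\ge c\|q\|,\qquad q\in\mathcal P_n. \tag{3.1}
$$
*In the diffusion problem one can take $s=0$.*

*Proof.* Let $S=1$ in the diffusion problem, and let $S=\operatorname{diag}(K,1)$ with $K$ large in the joint problem. Then the symmetric part of $S\Lambda$ is uniformly positive definite. Choose a polynomial matrix $Q$, of degree $\sigma$ say, with $Q^\top$ sufficiently close to $SB^+$ in the uniform norm. Then $\langle Qq,Wq\rangle\ge c\|q\|^2$. Since $Qq\in\mathcal P_{n+\sigma}$, we get
$$
\|\Pi_{n+\sigma}(Wq)\|\ge c\|q\|,\qquad q\in\mathcal P_n. \tag{3.2}
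$$
This proves (3.1) with $s=\sigma+1$.

Now consider the diffusion problem. Suppose that, along a sequence $n\to\infty$, there are $q_n\in\mathcal P_n$ with $\|q_n\|=1$ and $\Pi_{n-1}(Wq_n)\to0$. Put $\phi_l=0$ for $l<0$. After passing to a subsequence, $(\langle q_n,\phi_{n+j}\rangle)_{j\in\mathbb Z}$ converges weakly in $\ell^2$ to a sequence $(y_j)$ supported in $j\le0$. Let $Y(\theta)=\sum_j y_je^{\mathrm ij\theta}$.

For bounded measurable $f$, (2.6) and the Riemann–Lebesgue lemma give
$$
\int_Df\phi_{n+l}\phi_{n+j}\longrightarrow\hat f(l-j),
$$
where $\hat f$ denotes the Fourier coefficients of $f(\cos\theta)$. For fixed $l$, this convergence holds in $\ell^2$ with respect to $j$, because the squared norms $\int f^2\phi_{n+l}^2$ tend to $\widehat{f^2}(0)=\sum_j|\hat f(j)|^2$. Hence $\int Wq_n\phi_{n+l}$ converges to the $l$th Fourier coefficient of $W(\cos\theta)Y(\theta)$.

These limits vanish for $l<0$. By (3.2), they do not all vanish for $0\le l\le\sigma$, so $Y\ne0$. Both $WY$ and $\overline Y$ are square integrable and have only nonnegative frequencies. Their product $W|Y|^2$ is thus integrable, has only nonnegative frequencies, and is real. It is therefore a constant vector $b$, and $b\ne0$ by (A2). So $W=b/|Y|^2$, which contradicts (A3). ∎

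We fix this $s$ from now on, with $s=0$ in the diffusion problem. Sequences may be indexed by any infinite set of integers $n$.

**Corollary 3.3.** *Let $q_n\in\mathcal P_n$ and $m_n\ge n+s$. If $\Pi_{m_n-1}(Wq_n)\to Z$ in $L^2$, then $q_n$ converges in $L^2$ to a function $\eta$ with $W\eta=Z$.*

*Proof.* By (3.1), $q_n$ is bounded. Testing against fixed polynomials shows that a weak limit point $\eta$ satisfies $W\eta=Z$. Then
$$c\|q_n-\Pi_n\eta\|\le\|\Pi_{m_n-1}(Wq_n-W\Pi_n\eta)\|\to0.\qquad∎$$

**Lemma 3.4.** *For large $n$, all $m\ge n+s$ and all $p\in\mathcal P_n$, the splitting at level $m$ satisfies*
$$
\|p\|+\|G\|_{H^1}\le C\|G'\|. \tag{3.3}
$$
*In particular, $\Xi$ is nonsingular. If $p_n\in\mathcal P_n$, $m_n\ge n+s$ and $\|G_n'\|$ is bounded, then along a subsequence $p_n\to\eta$ in $L^2$, and $G_n\to W\eta$ uniformly and weakly in $H^1$.*

*Proof.* By (2.4), $\Pi_{m-1}(Wp)=\Pi_{m-1}G$. Thus $\|p\|\le C\|G\|$. If $G_n$ is bounded in $H^1$, a subsequence converges uniformly and weakly in $H^1$. Corollary 3.3 then shows that $p_n\to\eta$, and that the limit of $G_n$ is $W\eta$.

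If (3.3) failed, there would be a sequence with $\|G_n\|_{H^1}=1$ and $G_n'\to0$. Its limit $W\eta$ would be a nonzero constant, contradicting Lemma 3.1. This proves (3.3), and the last assertion follows. ∎

## 4. Analysis of the Galerkin Method

### 4.1. Coefficients in $H^1$

**Theorem 4.1.** *If $\gamma\in H^1(D)$, then for large $n$ and all $m\ge n+s$,*
$$
\|\gamma_n-\gamma\|_{H^1}\le C\inf_{p\in\mathcal P_n}\|p-\gamma\|_{H^1}.
$$

*Proof.* Now $W\in H^1$, so $\mathcal D_m(Wp)=\Pi_m(Wp'+W'p)$. By (3.1),
$$c\|p'\|\le\|\mathcal D_m(Wp)\|+\|W'\|\,\|p\|_\infty .$$
Combining this with $\|p\|_\infty\le\delta\|p'\|+C_\delta\|p\|$ for small $\delta$, and with (3.3), gives $\|p\|_{H^1}\le C\|\mathcal D_m(Wp)\|$ on $\mathcal P_n$. For any $p\in\mathcal P_n$, the minimality of $\gamma_n$ then yields
$$
\|\gamma_n-p\|_{H^1}\le C\|\mathcal D_m(W(\gamma_n-p))\|\le2C\|\mathcal D_m(W(\gamma-p))\|\le C'\|\gamma-p\|_{H^1}.\qquad∎
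$$

For coefficients analytic on $[-1,1]$, this gives exponential convergence of the kind observed in [5].

### 4.2. Diffusivity with a jump

In this subsection, $\alpha$ and $\kappa$ are Lipschitz on each side of a point $x_0\in D$, and
$$\kappa_-:=\kappa(x_0-)\ne\kappa(x_0+)=:\kappa_+.$$
We write $z=x-x_0$. A prime on a discontinuous function denotes its derivative away from $x_0$.

We first describe the error profile. Let
$$
X=\{\eta\in L^2:\ W\eta\in H^1\},\qquad \langle\eta,\zeta\rangle_X=\langle(W\eta)',(W\zeta)'\rangle .
$$
Lemma 3.1 and the compactness of $H^1\subset L^2$ give $\|W\eta\|_{H^1}\le C\|\eta\|_X$. Since $\Lambda\eta=B^+W\eta$, the norm $\|\eta\|_X$ is equivalent to $\|\Lambda\eta\|_{H^1}$. So $X$ is a Hilbert space.

Let $\eta_1$ denote the diffusivity component of $\eta$. The functional $\ell(\eta)=(\eta_1/\kappa)(x_0)$ is bounded on $X$, and $\ell(\gamma)=1$. From the form of $\Lambda$,
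$$
X_0:=\ker\ell=\{\eta\in H^1:\ \eta_1(x_0)=0\}.
$$
On $X_0$ we have $\|\eta\|_X\le C\|\eta\|_{H^1}$, so the polynomials in $X_0$ are dense in it. Define
$$
\gamma^\circ=\text{the $X$-orthogonal projection of $\gamma$ onto $X_0$},\qquad \psi=\gamma-\gamma^\circ. \tag{4.1}
$$
Then $\ell(\psi)=1$, and $\psi$ spans $X_0^\perp$. In words, $\gamma^\circ$ is the best fit to the data among $H^1$ media whose diffusivity is zero at $x_0$.

Given a splitting $Wp=G+E$ at level $m$, put $R=zE'$. The function $zE$ lies in $H^1$ and vanishes at $\pm1$. For $\phi\in\mathcal P_{m-1}$, (2.4) gives $\int(zE)'\phi=-\int Ez\phi'=0$. Since $R=(zE)'-E$, we have
$$
R=W\,zp'-z(G'-W'p),\qquad R\perp\mathcal P_{m-1}. \tag{4.2}
$$
If $p\in\mathcal P_n$, then $zp'\in\mathcal P_n$. For large $n$ and $m\ge n+s$, (3.1) and (3.3) therefore give
$$
\|zp'\|\le C\|G'\|. \tag{4.3}
$$

The next lemma is the main step. Its proof uses the dilation multiplier $zk'$, as in the identities of Rellich and Pohozaev.

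**Lemma 4.2.** *Let $p_n\in\mathcal P_n$ converge to $\eta$ in $L^2$, and split $Wp_n$ at levels $\mu_n\ge n+s$. If $\|G_n'\|$ is bounded and $\|R_n\|\to0$, then $\eta\in X_0$.*

*Proof.* We drop the index $n$. By Lemma 3.4, $\eta\in X$, $G\to W\eta$ uniformly, and $\|E\|\to0$. Hence $(zE)'=E+R\to0$. Since $zE\perp\mathcal P_{n-2}$, (2.5) gives
$$
\|zE\|=o(1/n). \tag{4.4}
$$

*Step 1: Reduction to a scalar identity.* Write $p=(k,a)^\top$, with $p=k$ and $a=0$ in the diffusion problem. By (A2), there is $\lambda\in\mathbb R^M$ with $\lambda\cdot J(x_0)=1$ and, in the joint problem, $\lambda\cdot\mathbf u(x_0)=0$. Put
$$
w=\lambda\cdot\mathbf u',\qquad g=\lambda\cdot G+a\,\lambda\cdot\mathbf u,\qquad e=\lambda\cdot E .
$$
Then $wk=g+e$. The function $w$ is piecewise Lipschitz, with $w(x_0\pm)=1/\kappa_\pm$. Since $|(a\,\lambda\cdot\mathbf u)'|\le C(|za'|+|a|)$, (4.3) shows that $g$ is bounded in $H^1$. Moreover,
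$$g(x_0)\to\lambda\cdot(W\eta)(x_0)=\ell(\eta).$$

*Step 2: The multiplier is almost orthogonal to $e$.* We have $ze\perp\mathcal P_{n-2}$ and $k'\in\mathcal P_{n-1}$, so
$$\int_D ze\,k'=\langle ze,\phi_{n-1}\rangle\langle k',\phi_{n-1}\rangle .$$
The three-term recurrence gives $\langle zk',\phi_n\rangle=\frac{n}{\sqrt{4n^2-1}}\langle k',\phi_{n-1}\rangle$. By (4.3) and (4.4),
$$
\Big|\int_Dze\,k'\Big|\le2\|ze\|\,\|zk'\|=o(1/n). \tag{4.5}
$$

*Step 3: The remainder is small near the interface.* Fix a smooth cutoff $0\le\chi\le1$ that equals one near $x_0$ and is supported in a compact subinterval of $D$ on which $w\ge c$. Since $(1-\chi)/z$ is bounded,
$$\Big|\int_D(1-\chi)ze\,k'\Big|\le C\|ze\|\,\|zk'\|=o(1/n).$$
On the support of $\chi$, away from $x_0$, we have $k'=(e'+g'-w'k)/w$. The function $g'-w'k$ is bounded in $L^2$. So (4.4) and (4.5) give $\int(\chi z/w)\,ee'=o(1/n)$.

Integrate by parts on each side of $x_0$. The factor $z$ removes the boundary terms at $x_0$, and
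$$
\int_D\frac{\chi z}{w}\,ee'=-\frac12\int_D\frac\chi w\,e^2-\frac12\int_D\Big(\frac\chi w\Big)'ze^2 .
$$
The last integral is bounded by $C\|ze\|\|e\|=o(1/n)$. Therefore
$$
\int_D\chi e^2=o(1/n). \tag{4.6}
$$

*Step 4: Comparison with best approximation.* Let
$$K=k-\chi e/w=\chi g/w+(1-\chi)k.$$
By (4.3), $K$ is bounded in $H^1$ on each side of $x_0$. Its jump at $x_0$ is $d_n=g(x_0)(\kappa_+-\kappa_-)$. Thus $K-d_n\mathbf 1_{z>0}$ is bounded in $H^1(D)$. By (2.5) and (4.6),
$$
|d_n|\operatorname{dist}_{L^2}(\mathbf 1_{z>0},\mathcal P_n)\le\|K-k\|+C/n=o(n^{-1/2}).
$$
Now (2.7) forces $d_n\to0$. Since $\kappa_+\ne\kappa_-$, we conclude that $\ell(\eta)=0$. ∎

**Theorem 4.3.** *Assume (A1)–(A3). Let $\alpha,\kappa$ be Lipschitz on each side of $x_0\in D$, with $\kappa_-\ne\kappa_+$. There is $\tau_0>0$ such that the following holds for every sequence of test degrees $m_n\ge n+s$. With $\tau_n=\varepsilon_n^2/\|\psi\|_X^2$,*
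$$
\|\gamma_n-(\gamma-\tau_n\psi)\|\to0,\qquad \tau_0\le\liminf\tau_n\le\limsup\tau_n\le1 .
$$
*Furthermore:*

1. *No subsequence of the recovered diffusivities converges to $\kappa$, even weakly in $L^2$. In the diffusion problem, $\liminf\|\gamma_n-\kappa\|_{L^2(I)}>0$ for every open interval $I\subset D$.*
2. *If $m_n-n\to\infty$, then $\gamma_n\to\gamma^\circ$ in $L^2$. The diffusivity component of this limit is continuous and vanishes at $x_0$.*

*Proof.* We write $m=m_n$ and split $W\gamma_n$ at level $m$.

*Step 1: The limit points.* By (2.3), $G_n'$ is an orthogonal projection of $\mathbf v$, so $\|G_n'\|\le\|\mathbf v\|$. By Lemma 3.4, every subsequence has a further subsequence along which $\gamma_n\to\eta\in X$ in $L^2$ and $G_n'\rightharpoonup(W\eta)'$. We work along such a subsequence.

The normal equations are
$$
\langle\Pi_m\mathbf v-G_n',\,\mathcal D_m(Wp)\rangle=0,\qquad p\in\mathcal P_n .
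$$
For a fixed polynomial $p\in X_0$, we have $\mathcal D_m(Wp)\to(Wp)'$ in $L^2$. Hence $\gamma-\eta$ is orthogonal to $X_0$ in $X$, and $\eta=\gamma-\tau\psi$ for some real $\tau$. Taking $p=\gamma_n$ gives
$$
\varepsilon_n^2=\langle\Pi_m\mathbf v-G_n',\,\Pi_m\mathbf v\rangle\longrightarrow\langle\gamma-\eta,\gamma\rangle_X=\tau\|\psi\|_X^2 .
$$
So $\tau_n\to\tau$. Weak lower semicontinuity of the norm gives $\tau^2\|\psi\|_X^2\le\lim\varepsilon_n^2$, and hence $0\le\tau\le1$. Since the original subsequence was arbitrary, this proves the asymptotic formula and the upper bound.

*Step 2: The value $\tau=0$ is impossible.* If $\tau=0$, then $\gamma_n\to\gamma$ and $G_n'\to\mathbf v$, both strongly. Thus $z(G_n'-W'\gamma_n)$ converges in $L^2$, to $Z$ say. By (4.2) and Corollary 3.3 with $q_n=z\gamma_n'$, we have $Wz\gamma_n'\to Z$. Hence $R_n\to0$. Lemma 4.2 gives $\ell(\gamma)=0$, which is false.

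So $\liminf\tau_n>0$ for every admissible sequence $m_n$. The minimum in (2.3) is nondecreasing in $m$. We may therefore take $\tau_0$ to be the lower limit for $m_n=n+s$.

*Step 3: Proof of assertion 1.* The first claim follows because $\psi_1\ne0$. In the diffusion problem, write $\psi=\kappa r$, where $r\in H^1$ and $r(x_0)=1$. Put $f=J\cdot(rJ)'$. Orthogonality to $X_0$ implies that, on each side of $x_0$,
$$
|J|^2r'=f-(J\cdot J')r,\qquad f'=(J\cdot J')r'+|J'|^2r .
$$
By (A1) and (A2), this is a linear system for $(r,f)$ with bounded coefficients. If $r$ vanished on an interval, so would $f$. Then $r$ would vanish on a whole side of $x_0$, contradicting $r(x_0)=1$. Hence $\|\psi\|_{L^2(I)}>0$ for every $I$.

*Step 4: Proof of assertion 2.* Let $m-n\to\infty$, and return to the subsequence of Step 1. Let $b_l$ be the Legendre coefficients of $\mathcal D_m(W\gamma_n)$. Since $\sum|b_l|^2\le\|\mathbf v\|^2$, we can choose integers $\mu=\mu_n\in[(n+m)/2,m]$ with $|b_{\mu-1}|+|b_\mu|\to0$.

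From now on $G$ and $R$ refer to the splitting of $W\gamma_n$ at level $\mu$, so that $G'=\sum_{l\le\mu}b_l\phi_l$. We claim that $R\to0$. With $\Pi^\perp=\mathrm{Id}-\Pi_{\mu-1}$, (4.2) gives
$$
R=\Pi^\perp(Wz\gamma_n')-\Pi^\perp(zG')+\Pi^\perp(zW'\gamma_n). \tag{4.7}
$$
The second term has norm at most $2(|b_{\mu-1}|+|b_\mu|)$. The third tends to zero because $zW'\gamma_n$ converges in $L^2$.

To treat the first term, we show that $z\gamma_n'$ does not concentrate at $x_0$. Fix a small $\rho>0$, and put
$$N=\lceil\rho^{-2}\rceil,\qquad h=(1-z^2/4)^N.$$
Then $h\ge\frac12$ for $|z|\le\rho$, and $|zh|\le\rho$ on $D$. We have $hz\gamma_n'\in\mathcal P_{n+2N}$ and $hR\perp\mathcal P_{\mu-1-2N}$. For large $n$ we also have $\mu\ge n+4N+s$. Multiplying (4.2) by $h$ and applying (3.1), we obtain
$$
\|z\gamma_n'\|_{L^2(|z|<\rho)}\le2\|hz\gamma_n'\|\le C\|hz(G'-W'\gamma_n)\|\le C\rho ,
$$
with $C$ independent of $\rho$.

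Choose a polynomial matrix $V$ with $|V-W|\le\rho$ where $|z|\ge\rho$, and with $\|V\|_\infty\le\|W\|_\infty+1$. For large $n$, $Vz\gamma_n'\in\mathcal P_{\mu-1}$. The last estimate and (4.3) then give
$$\|\Pi^\perp(Wz\gamma_n')\|\le\|(W-V)z\gamma_n'\|\le C\rho.$$
Since $\rho$ is arbitrary, $R\to0$.

Lemma 4.2 now gives $0=\ell(\eta)=1-\tau$. Every limit point of $\gamma_n$ is therefore $\gamma^\circ$. ∎

### 4.3. Continuous diffusivity

Theorem 4.1 covers all Lipschitz diffusivities. On the scale of moduli of continuity, this is the best possible result.

**Theorem 4.4.** *Let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\to0$. Let $0<\delta\le1/20$. There are a continuous function $\kappa$ and integers $n_j\to\infty$ such that*
$$
\|\kappa-1\|_\infty\le\delta,\qquad|\kappa(x)-\kappa(y)|\le\omega(|x-y|),
$$
*and the following holds in the diffusion problem. For all data satisfying (A1)–(A3) and all test degrees $m_j\ge n_j$,*
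$$\liminf_{j\to\infty}\|\gamma_{n_j}-\kappa\|>0 .$$
*If some linear combination of the components of $J$ is identically one, the lower limit exceeds $1/2$.*

*Proof.* Let $T_n$ be the Chebyshev polynomials. For $n\ge2$, put
$$S_n=\frac12\Big(\frac{T_{n+1}}{n+1}-\frac{T_{n-1}}{n-1}\Big).$$
Then $S_n'=T_n$ and $\|S_n\|_\infty\le2/n$. Starting from $n_0=1$, choose $n_j$ increasing so fast that
$$
4^j\,\frac4{n_j}\le2^{-j}\omega\Big(\frac4{n_j}\Big),\qquad 4^j\,\frac2{n_j}\le2^{-j}\min(\delta,n_{j-1}^{-4}).
$$
Define
$$
\kappa^{(j)}=1+\sum_{i=1}^j4^iS_{n_i},\qquad \kappa=\lim_{j\to\infty}\kappa^{(j)} .
$$
Over a distance $h$, the $j$th summand varies by at most $4^j\min(h,4/n_j)$. By concavity and monotonicity of $\omega$, this is at most $2^{-j}\omega(h)$. So $\kappa$ has the required modulus. Also,
$$\|\kappa^{(j)}-1\|_\infty\le\delta,\qquad \|\kappa-\kappa^{(j)}\|_\infty\le n_j^{-4},\qquad \|(\kappa^{(j)})'\|_\infty\le\tfrac43\,4^j.$$

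Write $n=n_j$ and $k=\gamma_n$. We may assume $\|k\|\le3$, since otherwise $\|k-\kappa\|>1$. Put $p=\kappa^{(j)}-k$ and $W_j=J/\kappa^{(j)}$, so that
$$W_jp=(J-Wk)-(W_j-W)k .$$
Comparison with the candidate $0$ in (2.3) gives $\|\mathcal D_n(J-Wk)\|\le\varepsilon_n\le\|\mathbf v\|$. By (2.2) and (2.5), $\|\mathcal D_nf\|\le Cn^2\|f\|_\infty$ and $\|(W_j-W)k\|_\infty\le Cn^{-3}$. Hence
$$
\|\Pi_n(W_jp)'\|\le C. \tag{4.8}
$$

The polynomial $p'$ belongs to $\mathcal P_n$, and $k'$ does not contribute to its top coefficient. The leading coefficients of $T_n$ and $\phi_n$ are $2^{n-1}$ and $(1+o(1))2^n/\sqrt\pi$. Therefore
$$
\|p'\|\ge\langle p',\phi_n\rangle=4^j\langle T_n,\phi_n\rangle=4^j\big(\tfrac{\sqrt\pi}2+o(1)\big). \tag{4.9}
$$
Since $W_j\to W$ uniformly, (3.1) and (4.8) give, for large $j$,
$$
\tfrac c2\|p'\|\le\|\Pi_n(W_jp')\|\le C+\|W_j'\|_\infty\|p\|\le C+C4^j\|p\| .
$$
Together with (4.9), this shows that $\liminf\|p\|>0$. The first claim follows because $\|p-(\kappa-k)\|\to0$.

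Finally, suppose that $\lambda\cdot J=1$. Then (4.8) bounds $\Pi_n(p/\kappa^{(j)})'$. Pairing this function with $p'$ gives
$$
\frac{\|p'\|}{1+\delta}\le C+\frac{4}{3}\,\frac{4^j}{(1-\delta)^2}\,\|p\| .
$$
By (4.9), $\liminf\|p\|\ge\frac{3\sqrt\pi}8\,\frac{(1-\delta)^2}{1+\delta}>\frac12$. ∎

### 4.4. Modified test functions

The orthonormal test functions in (2.3) measure the residual in a discrete $L^2$ norm. Equation error methods commonly use a dual Sobolev norm instead [2, 8], and that idea removes the failures above.

Use the integrated Legendre polynomials $\Phi_j(x)=\int_{-1}^x\phi_j$, $1\le j\le m-1$, as in [13]. They belong to $\mathcal P_m$ and vanish at $\pm1$. Let $\tilde\gamma_n$ minimize
$$
\sum_{j=1}^{m-1}\Big|\int_D\mathbf v\,\Phi_j+\int_DWp\,\Phi_j'\Big|^2,\qquad p\in\mathcal P_n. \tag{4.10}
$$
After one more integration by parts, this requires no spatial derivative of the data, even on the boundary.

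**Theorem 4.5.** *Let the coefficients be as in (2.1), with no further regularity, and assume (A1)–(A3). For large $n$ and all $m\ge n+s$, the minimizer $\tilde\gamma_n$ is unique and*
$$
\|\tilde\gamma_n-\gamma\|\le C\inf_{p\in\mathcal P_n}\|p-\gamma\| .
$$

*Proof.* Let $A\eta=(\Pi_{m-1}-\Pi_0)(W\eta)$. Since $\int\mathbf v\Phi_j=-\int J\phi_j$, the functional (4.10) equals $\|A(p-\gamma)\|^2$.

We claim that $\|Ap\|\ge c\|p\|$ on $\mathcal P_n$ for large $n$. Otherwise there are $p_n\in\mathcal P_n$ with $\|p_n\|=1$ and $Ap_n\to0$. Along a subsequence, $\Pi_{m_n-1}(Wp_n)$ then tends to a constant. Corollary 3.3 and Lemma 3.1 give $p_n\to0$, a contradiction.

Uniqueness follows. For every $p\in\mathcal P_n$,
$$c\|\tilde\gamma_n-p\|\le2\|A(\gamma-p)\|\le2\|W\|_\infty\|\gamma-p\|.\qquad∎$$

## 5. Examples

For any diffusivity $\kappa$ as in (2.1), let $q''=1/\kappa$ and $q(0)=q'(0)=0$. Then
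$$
u(t,x)=t\,q'(x)+\int_0^x\frac q\kappa \tag{5.1}
$$
solves the diffusion equation, with flux $\kappa u_x=t+q(x)$. We sample it at $t=0$ and $t=T>0$, with weights $1/2$. Since $q$ is nonnegative and strictly convex, (A1)–(A3) hold.

### 5.1. Example 1: Two-layer medium

Let $\kappa=\kappa_\pm$ be constant for $\pm x>0$, with $\kappa_\pm\in[1/2,2]$. Then $q=x^2/(2\kappa)$. If $\kappa_+=\kappa_-$, the algorithm returns $\kappa$ exactly for large $n$.

If $\kappa_+\ne\kappa_-$, then $\gamma^\circ=\kappa(1-r)$, where $r$ minimizes
$$
\mathcal E(r)=\int_D\frac{T^2}4(r')^2+\Big(\big(r\,(\tfrac T2+q)\big)'\Big)^2\qquad\text{subject to } r(0)=1 .
$$
The two halves of $D$ decouple. On each half, comparison with $r\equiv1$ gives $\frac{T^2}4\int(r')^2\le1/(3\kappa_\pm^2)$. Consequently,
$$
\|\gamma^\circ\|_\infty\le\frac2{\sqrt3\,T}.
$$
For instance, take $\kappa_-=1$, $\kappa_+=1.001$, $T=12$ and $m=2n$. The Galerkin estimates converge in $L^2$ to a function smaller than $0.1$ everywhere. This is a statement about the limit, and we do not estimate how large $n$ must be to observe it. By Theorem 4.5 and (2.7), the modified algorithm has error $O(n^{-1/2})$ on the same data.

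**Remark 5.1.** In this example, dense collocation is more accurate than the Galerkin limit when the jump is small. Replace the collocation sum of [5] by the integral over $D\setminus\{0\}$. The value of this functional at $k=\kappa(1-r)$ is $\mathcal E(r)$, with $r$ now allowed to jump. The candidate $k=\kappa_+$ gives $\mathcal E\le C|\kappa_+-\kappa_-|^2$. On each half, $\mathcal E^{1/2}$ controls $\|r'\|$ and then $\|rq'\|$, and hence $\|r\|_\infty$. So the uniform error of collocation is at most $C_T|\kappa_+-\kappa_-|$ for every $n$.

### 5.2. Example 2: Hölder continuous medium

Apply Theorem 4.4 with $\omega(h)=h\log(e/h)$ for $h\le1$ and $\omega(h)=1$ for $h\ge1$. The resulting $\kappa$ belongs to $C^{0,\beta}$ for every $\beta<1$, and it can be taken uniformly as close to $1$ as we wish. The two fluxes sampled from (5.1) differ by the constant $T$. Hence, for any choice of $m_n\ge n$, the $L^2$ error exceeds $1/2$ for infinitely many $n$.

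### 5.3. Example 3: Stratified media in several dimensions

Consider the diffusion problem on $(-1,1)^d$, with $\kappa$ and $u$ depending only on $x_1$. Take polynomials of total degree $n$ and $m$ as the trial and test spaces, and expand them in Legendre polynomials of $(x_2,\dots,x_d)$.

The Galerkin functional splits into one independent term for each transverse polynomial. The term belonging to the constant polynomial is a multiple of the square of the functional in (2.3). Thus the transverse average of any minimizer is the one-dimensional estimate. The failures in Examples 1 and 2 therefore occur in every dimension.

## 6. Conclusion

Under (A1)–(A3), and with test degree $m\ge n+s$, the Galerkin algorithm of [5] converges in one dimension for all $H^1$ coefficients. It fails for every piecewise Lipschitz medium with one interface at which the diffusivity jumps. If $m-n\to\infty$, it identifies that interface as a point of zero diffusivity. For the diffusion equation, no modulus of continuity weaker than Lipschitz is sufficient. Integrated Legendre test functions recover all bounded measurable coefficients from the same data.

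We have not determined the size of $\tau_n$ when $m-n$ stays bounded. We have also not treated the joint problem with $m<n+s$, or curved interfaces.

## References

1. R. Acar, Identification of the coefficient in elliptic equations, *SIAM J. Control Optim.* 31 (1993), 1221–1244.
2. M. F. Al-Jamal and M. S. Gockenbach, Stability and error estimates for an equation error method for elliptic equations, *Inverse Problems* 28 (2012), 095006.
3. A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.
4. C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang, *Spectral Methods: Fundamentals in Single Domains*, Springer, 2006.
5. Z. Chen, K. Wu and D. Xiu, Methods to recover unknown processes in partial differential equations using data, arXiv:2003.02387.
6. L. A. Coburn, Weyl's theorem for nonnormal operators, *Michigan Math. J.* 13 (1966), 285–288.
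7. R. S. Falk, Error estimates for the numerical identification of a variable coefficient, *Math. Comp.* 40 (1983), 537–546.
8. M. S. Gockenbach, B. Jadamba and A. A. Khan, Equation error approach for elliptic inverse problems with an application to the identification of Lamé parameters, *Inverse Probl. Sci. Eng.* 16 (2008), 349–367.
9. Y. He, H. Zhao and Y. Zhong, How much can one learn a partial differential equation from its solution?, arXiv:2204.04602.
10. R. V. Kohn and B. D. Lowe, A variational method for parameter identification, *RAIRO Modél. Math. Anal. Numér.* 22 (1988), 119–158.
11. T. Luo and Q. Zhou, On residual minimization for PDEs: failure of PINN, modified equation, and implicit bias, arXiv:2310.18201.
12. D. A. Messenger and D. M. Bortz, Asymptotic consistency of the WSINDy algorithm in the limit of continuum data, arXiv:2211.16000.
13. J. Shen, Efficient spectral-Galerkin method I. Direct solvers of second- and fourth-order equations using Legendre polynomials, *SIAM J. Sci. Comput.* 15 (1994), 1489–1505.
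14. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
15. C. Tang, R. Y. He and H. Liu, WG-IDENT: Weak group identification of PDEs with varying coefficients, arXiv:2504.10212.
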